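# Distributed Online Learning in Recommender Systems with Competing Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sellers who fill $N$ recommendation slots with their own items and, for a commission, with the items of other sellers. Tekin, Zhang and van der Schaar gave two learning algorithms for this problem. One keeps linearly many estimates and assumes independent purchases. The other allows dependence, but its number of estimates has degree $N$ in the inventory size. We ask what lies between them: if $K$ items are known only to be substitutes, what fraction of the optimal revenue can be learned from about $K^h$ users? When all sales are worth the same and $h$ divides $N$, the answer is exactly $N/(2N-h)$, and any larger fraction requires $\Omega(K^{h+1})$ users. When sales are worth $\rho_1<\dots<\rho_k$, the largest fraction attainable with polynomial regret is exactly $1/(1+\Lambda)$, where $\Lambda=1+\sum_{y\ge2}(1-\rho_{y-1}/\rho_y)$. For unit prices and commission $c$ this is $1/(3-c)$. The fraction $1/(1+\Lambda)$ is attained by a decentralized algorithm in which a seller sees only how many items each neighbor sold. The impossibility results hold even for a centralized learner.

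## I. Introduction

A seller who recommends a neighbor's item may earn a commission, but may also lose a sale. The user who buys that item might otherwise have bought the one next to it, which could belong to the seller or to a third party. The value of an item therefore depends on what is shown with it. In a decentralized system, no agent needs to know the whole list.

Tekin, Zhang and van der Schaar [1] introduced a model of such systems and gave two algorithms. CBMR-ind assumes that purchase probabilities do not depend on the other items shown. CBMR-d allows dependence, provided that a seller's sales depend only on how many items the other sellers show. It estimates every action separately, so its cost is a polynomial of degree $N$ in the inventory size. In the experiment of [1] with dependent purchases, the cheaper algorithm nevertheless earns more.

This raises a question. How much can a cheap learner guarantee when items compete, and how much more does a higher degree buy? We answer it assuming only that an added item never raises the sales of another item and never lowers total sales. Items of different sellers may compete in any way consistent with this.

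- With equal revenues and $h$ dividing $N$, the fraction learnable from $O(K^h\log K)$ users is exactly $N/(2N-h)$. Item-level learning already gives more than one half, while degree $N/2$ gives only two thirds.
- With unequal prices and commissions, the threshold for polynomial regret is exactly $1/(1+\Lambda)\ge 1/(2+\log(\rho_k/\rho_1))$. Private inventories and relay agents do not lower it.
- If the learner sees its revenue but not which sales produced it, $N/(2N-h)$ drops to exactly $h/N$.

Section II discusses earlier work and Section III gives the model. Section IV presents and analyzes the algorithm. Section V proves the matching limits, with the main result in Theorem 3. Section VI treats relay networks, Section VII gives examples, and Section VIII concludes.

## II. Related Work

For users who buy at most one item, our assumption is the *regularity* studied by Berbeglia and Joret [2]. They proved that, with no limit on the number of slots, showing everything above the best price floor earns a fraction $1/\Lambda$ of the optimum. We use their floors and their decomposition of revenue into layers. Aouad et al. [3] obtained a similar guarantee, and NP-hardness results, for random utility models.

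With a slot limit one cannot show everything above a floor. For random utility models total sales are submodular, so combining floors with the greedy algorithm [4] gives $(1-1/e)/\Lambda$. Online versions of the greedy algorithm appear in [5], [6]. Regularity does not imply submodularity [2], so these methods do not cover our model. Our fraction exceeds $(1-1/e)/\Lambda$ whenever $\Lambda>e-1$.

Udwani [7] obtains nearly $1/2$ for "compatible" choice models with a tractable unconstrained problem. The bounds of [8] allow constraints but depend on the purchase probabilities. Work on general substitutable demand [9], [10] assumes an oracle for a constrained assortment problem. We know of no earlier guarantee for all regular models with a slot limit that depends only on the revenues, even offline. Table I summarizes the comparison.

| | Demand | Slot limit | Decentralized learning | Fraction |
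|---|---|---|---|---|
| CBMR-ind [1] | independent | yes | yes | $1$ |
| CBMR-d [1] | group-dependent | yes | yes | $1$, at degree $N$ |
| Floors [2] | regular | no | no | $1/\Lambda$ |
| Floors and greedy [2], [4] | random utility | yes | no | $(1-1/e)/\Lambda$ |
| This work | regular, also with multiple purchases | yes | yes | $1/(1+\Lambda)$, optimal |

*Table I. Comparison with earlier guarantees.*

Several techniques below have precedents. Comparing a slate with its union with an optimal slate is the argument of Vetta [11] for submodular utility games, extended to no-regret play in [12]. Nemhauser and Wolsey [13] determined a trade-off between query degree and approximation for submodular functions. Their method of hiding an optimal set is also ours. Our weight update is a form of EXP3 [14]. Passing sampling probabilities to subordinate learners comes from [15], and compensating those learners with a bonus appears in [16]. Our contributions are the reduction in Lemmas 1 and 2, the instances in Section V, and the thresholds that follow.

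## III. Problem Formulation

### A. Agents, users and commissions

There are $M$ agents with disjoint nonempty inventories $\mathcal F_j$, each of size at most a known $F_{\max}$. Let $\mathcal F=\bigcup_j\mathcal F_j$ and $K=MF_{\max}\ge2$. Until Section VI all agents are directly connected.

We study the users of one agent $i$. The algorithm can be run separately for the users of each agent. The user at time $t\le T$ has a context $x_t\in[0,1]^d$, and the sequence of contexts is arbitrary but fixed.

A sale of item $f$ gives agent $i$ the revenue $r_f\in(0,1]$. This is the price if $f\in\mathcal F_i$, and the commission $c_{i,j}$ if $f\in\mathcal F_j$ with $j\ne i$. Let $\rho_1<\dots<\rho_k$ be the distinct revenues, which agent $i$ knows. With $\rho_0=0$, put
$$\Lambda=\sum_{y=1}^k\frac{\rho_y-\rho_{y-1}}{\rho_y}\le\min\{k,\ 1+\log(\rho_k/\rho_1)\}.$$
Logarithms are natural, and $u_+=\max\{u,0\}$.

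### B. Recommendations and purchase probabilities

Each user is shown a *slate* $S_t\subseteq\mathcal F$ of at most $N$ items. Unlike [1], we allow a slot to stay empty. Let $Y_f$ indicate that the user buys $f\in S_t$. Given the past and the current random choices of the agents, $Y_f$ has an unknown mean $q_f(x_t,S_t)$. A user may buy several items. Expected sales and expected revenue are
$$Q(x,S)=\sum_{f\in S}q_f(x,S),\qquad \sigma(x,S)=\sum_{f\in S}r_fq_f(x,S).$$

**Assumption 1 (Competing items).** For every $x$ and all $S\subseteq S'\subseteq\mathcal F$:

1. $q_f(x,S')\le q_f(x,S)$ for every $f\in S$;
2. $Q(x,S')\ge Q(x,S)$.

Independent purchases and all random utility models satisfy this assumption. Our analysis uses it only for sets of at most $2N$ items. We keep the smoothness condition of [1].

**Assumption 2.** There are $L,\alpha>0$ such that $|q_f(x,S)-q_f(x',S)|\le L\|x-x'\|^\alpha$ for all $f,S,x,x'$.

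### C. Objective and the regret

Let $\sigma^*(x)=\max_{|S|\le N}\sigma(x,S)$. The regret against a fraction $\theta$ of the optimum is
$$R_\theta(T)=\theta\sum_{t=1}^T\sigma^*(x_t)-E\sum_{t=1}^T\sigma(x_t,S_t).$$

To isolate the effect of the inventory size, fix the revenue levels and consider *context-free* instances, in which $q$ does not depend on $x$.

- For given $N$, the fraction $\theta$ is *attainable at degree $h$* if for every $\epsilon>0$ there is a constant $C$ with the following property. For all $M$, $F_{\max}$ and $T\ge CK^h\log K$, some algorithm has $R_\theta(T)\le\epsilon T$ on every instance. Let $\theta^*(N,h)$ be the supremum of these fractions.
- The fraction $\theta$ is *polynomially attainable* if there are constants $C$, $a$ and $\phi<1$ such that, for all $N$, $M$, $F_{\max}$ and $T$, some algorithm has $R_\theta(T)\le C(NK)^aT^\phi$ on every instance.

Both definitions allow centralized algorithms.

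## IV. Floor and Share Algorithms for Multiple Recommendations

In this section we give an algorithm, *Floor and Share Recommendations* (FSR-$h$), for every divisor $h$ of $N$. It builds a slate from $m=N/h$ random bundles. A bundle is scored either by its share of the revenue or by the revenue of the whole slate.

### A. Definition of FSR-$h$

A *bundle* is a nonempty set of at most $h$ items. It *clears floor $y$* if all its items have $r_f\ge\rho_y$. An *arm* is a triple $(y,\mathrm{sh},B)$ or $(y,\mathrm{tot},B)$, where $B$ clears floor $y$. The middle entry is the *mode*, share or total.

The arms are the leaves of a tree. The root $o$ has the $2k$ children $(y,\mathrm{sh})$ and $(y,\mathrm{tot})$, which we call floor nodes. Agent $i$ operates the root and the floor nodes.

- For $h=1$, the children of a floor node are the items of agent $i$ with price at least $\rho_y$ and the agents $j$ with $c_{i,j}\ge\rho_y$. Agent $j$ operates its own nodes, whose children are its items.
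- For $h\ge2$, the children of a floor node are the at most $K^h$ bundles that clear it. Here each seller numbers its items $1,\dots,F_{\max}$, padding with blanks. Agent $i$ orders items and observes sales by number.

Each node $v$ has a size $w_v$. It is $0$ for a leaf, $2F_{\max}$ for a seller, $4K^h-2$ for a floor node, and $W=8kK^h$ for the root. Every internal node then satisfies
$$w_v\ge\sum_{a\text{ child of }v}(w_a+2).\tag{1}$$
Let $\deg v$ be the number of children of $v$. Along any path from the root, the sum of $\log\deg v$ over internal nodes is at most $H=\log(2kK^{h+1})$.

The context space is divided into $n_T^d$ equal cubes, each with its own copy of the tree. Every internal node keeps weights on its children, initially equal. A *walk* moves to a child with probability proportional to its weight.

Let $\pi_t(a)$ be the probability that a walk from the root visits $a$ at time $t$. Given a step size $\eta>0$, node $a$ is *active* if $\pi_t(u)>\eta w_u$ for $u=a$ and for every ancestor $u$ of $a$.

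> **FSR-$h$ at time $t$, in the cube containing $x_t$**
>
> 1. Walk from the root to an arm with floor $y$ and bundle $B_1$. Call this walk the *probe*, and let $I_t(a)$ indicate that it visits $a$.
> 2. Draw $B_2,\dots,B_m$ by independent walks from $(y,\mathrm{sh})$.
> 3. Show $S_t=B_1\cup\dots\cup B_m$. If $\mu_f$ of the bundles contain $f$, the *credit* of draw $b$ is $C_b=h^{-1}\sum_{f\in B_b}r_fY_f/\mu_f$.
> 4. Give each non-root node $a$ on the probe a score $Z_t(a)\in[0,1]$. In total mode it is $N^{-1}\sum_{f\in S_t}r_fY_f$. In share mode it is the average credit of those of the $m$ walks that visit $a$.
> 5. For each active node $a$ with parent $v$, multiply the weight of $a$ by $\exp(-\eta\hat\ell_t(a))$, where
> $$\hat\ell_t(a)=\frac{I_t(a)(1-Z_t(a))}{\pi_t(a)}-\frac{I_t(v)}{\pi_t(v)}\cdot\frac{\eta w_a}{\pi_t(a)}.$$
> For inactive $a$, put $\hat\ell_t(a)=0$.

Only nodes on the probe perform updates. For $h=1$, the share score of a seller is the commission it paid divided by the number of slots it received. Thus agent $i$ needs only the number of sales of each seller, as in [1].

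A request tells a seller the context, the floor and the number of draws. The seller on the probe is also told the mode, its probability $\pi_t$, and whether it is active. In total mode it is later told the score.

### B. Analysis of the regret of FSR-$h$

Fix a cube, and let $E_t$ denote expectation given the past. Define the *payoff* of the probe as $C_1$ in share mode and as $N^{-1}\sum_fr_fY_f$ in total mode. Let $g_t(a)\in[0,1]$ be its mean, given the past and $I_t(a)=1$. For an internal node $v$,
$$g_t(v)=\sum_{a\text{ child of }v}\frac{\pi_t(a)}{\pi_t(v)}g_t(a).$$
The first lemma relates these means to the scores and to the revenue.

**Lemma 1.** We have $E_t[Z_t(a)\mid I_t(a)=1]=g_t(a)$ for $a\ne o$, and $Ng_t(o)=E_t\,\sigma(x_t,S_t)$.

*Proof.* Condition on the floor node of the probe. In total mode, the score and the payoff both equal the revenue divided by $N$.

In share mode the $m$ walks are independent and identically distributed. Let $J_b$ indicate that walk $b$ visits $a$, and let $Z$ be the average credit of the walks that do. By symmetry,
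$$E_t[J_1Z]=\frac1mE_t\Big[\sum_bJ_bZ\Big]=\frac1mE_t\Big[\sum_bJ_bC_b\Big]=E_t[J_1C_1].$$
This proves the first claim. Also $\sum_bC_b=h^{-1}\sum_fr_fY_f$, so by symmetry the mean of $NC_1$ is the mean revenue. ∎

The next lemma is the central step. It bounds the revenue of any slate by a fixed combination of arm payoffs, whatever the current weights are. Put
$$\theta_h=\frac1{\Lambda+1-h/N}.$$

**Lemma 2.** For every slate $O$ there are numbers $\lambda_a\ge0$, indexed by arms and depending only on $O$ and the revenues, such that $\sum_a\lambda_a\le1/\theta_h$ and, at every time,
$$\sigma(x_t,O)\le N\sum_a\lambda_ag_t(a).$$

*Proof.* We omit the context. Let $O^y=\{f\in O:r_f\ge\rho_y\}$ and $\Delta_y=\rho_y-\rho_{y-1}$. By Assumption 1(1),
$$\sigma(O)=\sum_y\Delta_y\sum_{f\in O^y}q_f(O)\le\sum_y\Delta_yQ(O^y).\tag{2}$$

Sort $O$ by increasing revenue and cut it into at most $m$ consecutive bundles $O_1,O_2,\dots$. Let $\underline r_b$ be the least revenue in $O_b$. For each $y$ with $O^y\ne\emptyset$, let $b(y)$ index the first bundle that meets $O^y$, and put $A_y=O_{b(y)}\cap O^y$. Then $O^y$ is the disjoint union of $A_y$ and the bundles $O_b$ with $b>b(y)$. All of these clear floor $y$.

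Let $U$ be the union of $m-1$ independent draws from $(y,\mathrm{sh})$. Applying Assumption 1(2) and then Assumption 1(1),
$$Q(O^y)\le Q(O^y\cup U)\le Q(A_y\cup U)+\sum_{b>b(y)}\ \sum_{f\in O_b\setminus U}q_f(O_b\cup U).$$
Every item of $A_y\cup U$ has revenue at least $\rho_y$. If the probe selects $O_b$ and the other draws form $U$, then each $f\in O_b\setminus U$ has $\mu_f=1$ and $r_f\ge\underline r_b$. Averaging over $U$ therefore gives
$$Q(O^y)\le\frac N{\rho_y}\,g_t(y,\mathrm{tot},A_y)+\sum_{b>b(y)}\frac h{\underline r_b}\,g_t(y,\mathrm{sh},O_b).$$

Substitute this in (2). The total-mode arms receive the weights $\Delta_y/\rho_y$, whose sum is at most $\Lambda$. The arm $(y,\mathrm{sh},O_b)$ receives $h\Delta_y/(N\underline r_b)$ when $b>b(y)$. That condition forces $b\ge2$ and $\rho_y\le\underline r_b$. Since $\sum_{y:\rho_y\le\underline r_b}\Delta_y=\underline r_b$, each $b\ge2$ contributes at most $h/N$. The sum of all weights is at most $\Lambda+(m-1)h/N=1/\theta_h$. ∎

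It remains to show that the root does nearly as well as any node.

**Lemma 3.** If the cube receives $\tau$ users, then for every node $a$,
$$E\sum_t g_t(a)\le E\sum_t g_t(o)+\frac H\eta+\eta W\tau,$$
where the sums run over those users.

*Proof.* The claim is trivial if $a=o$ or $\eta W\ge1$. Otherwise the root is always active. Write $\ell_t=1-g_t$, and for an internal node $v$ define
$$\Phi_t(v)=-\frac1\eta\log\sum_{u\text{ child of }v}\frac{\pi_t(u)}{\pi_t(v)}e^{-\eta\hat\ell_t(u)}.$$
The inner sum is the factor by which the total weight at $v$ changes. Telescoping gives, for each child $u$,
$$\sum_t\Phi_t(v)\le\sum_t\hat\ell_t(u)+\frac{\log\deg v}\eta.\tag{3}$$

Suppose $v$ is active, and let $u$ be an active child. Then $\eta w_u/\pi_t(u)<1$ and $\pi_t(v)>2\eta$, so $\eta\hat\ell_t(u)\ge-1$. By Lemma 1,
$$E_t\hat\ell_t(u)=\ell_t(u)-\frac{\eta w_u}{\pi_t(u)},\qquad E_t\hat\ell_t(u)^2\le\frac1{\pi_t(u)}+\frac1{\pi_t(v)}\le\frac2{\pi_t(u)}.$$
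If $u$ is an inactive child, then $\hat\ell_t(u)=0$ and $\eta w_u/\pi_t(u)\ge1\ge\ell_t(u)$. In both cases,
$$E_t\big[\hat\ell_t(u)-\eta\hat\ell_t(u)^2\big]\ge\ell_t(u)-\frac{\eta(w_u+2)}{\pi_t(u)}.$$
Use $\log z\le z-1$, the bound $e^{-z}\le1-z+z^2$ for $z\ge-1$, and (1). This yields
$$E_t\Phi_t(v)\ge\ell_t(v)-\frac{\eta w_v}{\pi_t(v)}.$$

For the root this reads $E_t\Phi_t(o)\ge\ell_t(o)-\eta W$. For any other internal node it reads $E_t\Phi_t(v)\ge E_t\hat\ell_t(v)$. The latter also holds when $v$ is inactive, since both sides are then zero.

Now take expectations in (3) and chain these inequalities along the path from $o$ to $a$. Since $E_t\hat\ell_t(a)\le\ell_t(a)$, we obtain
$$E\sum_t\ell_t(o)-\eta W\tau\le E\sum_t\ell_t(a)+H/\eta.\qquad∎$$

The three lemmas combine into the regret bound.

**Theorem 1.** Let $h$ divide $N$. Run FSR-$h$ with $n_T=\lceil T^{1/(2\alpha+d)}\rceil$ and $\eta=\sqrt{n_T^dH/(WT)}$. Under Assumptions 1 and 2,
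$$R_{\theta_h}(T)\le2N\Big(\sqrt{2^dWH}+Ld^{\alpha/2}\Big)T^{\frac{\alpha+d}{2\alpha+d}}.$$
On context-free instances, taking $n_T=1$ gives
$$R_{\theta_h}(T)\le2N\sqrt{8kK^hT\log(2kK^{h+1})}.$$

*Proof.* In each cube let $O$ be optimal at the center. By Assumption 2, throughout the cube,
$$\sigma^*(x)\le\sigma(x,O)+2NLd^{\alpha/2}n_T^{-\alpha}.$$
Lemmas 2, 3 and 1, in that order, give
$$\theta_h\sum_t\sigma(x_t,O)\le E\sum_t\sigma(x_t,S_t)+N\Big(\frac H\eta+\eta W\tau\Big).$$
Summing over the cubes,
$$R_{\theta_h}(T)\le2N\sqrt{n_T^dWHT}+2NLd^{\alpha/2}n_T^{-\alpha}T.$$
The first claim follows from $T^{1/(2\alpha+d)}\le n_T\le2T^{1/(2\alpha+d)}$. On context-free instances the second term is absent. ∎

Total mode asks a seller to work for the revenue of the whole slate. It can be omitted at a small cost.

**Corollary 1.** Run FSR-1 without the total-mode nodes, so that each seller is scored only on its own sales. Then Theorem 1 holds with $1/(1+\Lambda)$ in place of $\theta_1$.

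*Proof.* Only Lemma 2 changes. Let $S$ be the union of $N$ draws from $(y,\mathrm{sh})$, and let $U$ be the union of the last $N-1$. Assumption 1 gives
$$Q(O^y)\le Q(O^y\cup S)\le Q(S)+\sum_{f\in O^y\setminus U}q_f(U\cup\{f\}).$$
Averaging, and using the symmetry in Lemma 1,
$$Q(O^y)\le\frac N{\rho_y}g_t(y,\mathrm{sh})+\sum_{f\in O^y}\frac1{r_f}g_t(y,\mathrm{sh},\{f\}).$$
Substituting in (2) gives weights on nodes with sum at most $\Lambda+|O|/N\le\Lambda+1$. Lemma 3 applies to all of these nodes. ∎

**Remark 1.** FSR-1 is also an offline approximation algorithm when $q$ can be evaluated. Let $v=\max_fr_fq_f(\{f\})\le\sigma^*$, assume $v>0$, and replace $Y_f$ by $q_f(S_t)/v$. The scores remain in $[0,1]$ and the proofs are unchanged. The best slate visited has expected revenue at least $(\theta_1-2N\sqrt{WH/T})\sigma^*$. Since $\theta_1-1/(1+\Lambda)\ge1/(N(1+\Lambda)^2)$, polynomially many evaluations give a $1/(1+\Lambda)$ approximation for every regular choice model with a slot limit.

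## V. Limits of Learning with Competing Items

All instances in this section are context-free. Each hides a good slate $O$ that has no visible effect until more than $h$ of its items are shown together.

### A. A family of hard instances

**Lemma 4.** Consider instances indexed by a random set $O$, all with the same optimum $\sigma^*$. Suppose that any $h+1$ given items all lie in $O$ with probability at most $(N/F)^{h+1}$. Suppose also that every slate $S$ with $|S\cap O|\le h$ has $\sigma(S)\le v$ and a feedback law $P_S$ that does not depend on $O$. Then every algorithm has, for some $O$, expected revenue at most $T(v+\delta\sigma^*)$, where
$$\delta=T\binom N{h+1}\Big(\frac NF\Big)^{h+1}.$$

*Proof.* Run the algorithm with feedback drawn from $P_S$ at every step. Its slates are independent of $O$. By a union bound, the probability that one of them contains $h+1$ items of $O$ is at most $\delta$. The true run can be coupled to agree with this run until that happens. The bound therefore holds on average over $O$, and hence for some $O$. ∎

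Fix integers $1\le h\le s\le N/k$ and $F\ge N$. There are $k$ inventories $\mathcal C_1,\dots,\mathcal C_k$ of $F$ items each, and the items of $\mathcal C_y$ have revenue $\rho_y$. Agent $i$ owns $\mathcal C_k$. The hidden slate $O$ has $s$ items in each $\mathcal C_y$ with $y\ge2$, and its other $N-(k-1)s\ge s$ items lie in $\mathcal C_1$. These subsets are chosen uniformly and independently.

For a set $S$, let
$$n_y=|S\cap\mathcal C_y|,\qquad a_y=|S\cap O\cap\mathcal C_y|,\qquad\tilde n_y=n_y-(a_y-h)_+.$$
Give $f\in S\cap\mathcal C_y$ the weight $\omega_f=\min\{1,h/a_y\}$ if $f\in O$, and $\omega_f=1$ otherwise. The weights in $S\cap\mathcal C_y$ sum to $\tilde n_y$.

We first define an auxiliary shopper. Her type is $y$ with probability $\rho_1(1/\rho_y-1/\rho_{y+1})$, where $1/\rho_{k+1}=0$. She inspects $\mathcal C_1,\dots,\mathcal C_y$ in order and stops at her first purchase.

- At a level $z<y$ she buys $f\in S\cap\mathcal C_z$ with probability $\omega_f/\max\{s,\tilde n_z\}$.
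- At level $y$ she buys $f\in S\cap\mathcal C_y$ with probability $1/\max\{s,n_y\}$.

Let $G_f(S)$ be the probability that she buys $f$. The instance is
$$q_f(S)=\frac{\mathbf 1\{f\in\mathcal C_1\}}{\max\{2N,n_1\}}+\frac12\Big(1-\frac{\tilde n_1}N\Big)_+G_f(S).\tag{4}$$
On ordinary slates, revenue from the first term comes at the expense of the second, and cheap items intercept shoppers who would have paid more. The hidden slate largely avoids both effects.

**Lemma 5.** The model (4) satisfies Assumption 1, and $Q(S)\le1$ for all $S$.

*Proof.* As $S$ grows, $n_z$ and $\tilde n_z$ do not decrease, and $\omega_f$ does not increase. A shopper of type at least $z$ reaches level $z$ with probability $\prod_{u<z}(1-\tilde n_u/s)_+$, which does not increase. Hence neither $G_f$ nor $q_f$ increases.

A shopper of type $y$ buys nothing with probability $(1-n_y/s)_+\prod_{u<y}(1-\tilde n_u/s)_+$. So $G(S)=\sum_fG_f(S)\le1$ is nondecreasing in $S$, and
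$$Q(S)=\min\Big\{\frac{n_1}{2N},1\Big\}+\frac12\Big(1-\frac{\tilde n_1}N\Big)_+G(S).$$
Add one item to $S$. The second term can fall only if $\tilde n_1$ rises by one to a value at most $N$, and then it falls by at most $1/(2N)$. In that case $n_1$ rises by one to a value at most $\tilde n_1+N\le2N$, so the first term rises by $1/(2N)$. Thus $Q$ is nondecreasing.

Finally, $Q\le1$ is clear if $\tilde n_1\ge N$. Otherwise $Q\le\frac12+(n_1-\tilde n_1)/(2N)\le1$. ∎

We may therefore let each user buy at most one item. Define
$$\Gamma=1-\frac{(k-1)s}N+\Lambda\Big(1-\frac hN\Big)\Big(1-\frac hs\Big)^{k-1},$$
where the last factor is $1$ if $k=1$.

**Lemma 6.** If $|S|\le N$ and $|S\cap O|\le h$, then the probabilities $q_f(S)$ do not depend on $O$, and $\sigma(S)\le\rho_1/2$. Moreover, $\sigma(O)\ge\Gamma\rho_1/2$.

*Proof.* For such $S$, all weights equal $1$ and $\tilde n_y=n_y$. This proves the first claim.

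All types $y\ge z$ then buy at level $z$ with the same probability $P_z$. Considering type $k$ shows that $\sum_zP_z\le1$. The types $y\ge z$ have total probability $\rho_1/\rho_z$, so the shopper yields revenue $\sum_z\rho_zP_z\rho_1/\rho_z\le\rho_1$. Hence
$$\sigma(S)\le\frac{\rho_1n_1}{2N}+\frac{\rho_1}2\Big(1-\frac{n_1}N\Big)=\frac{\rho_1}2.$$

For $S=O$ we have $\tilde n_y=h$ and $n_y\ge s$ at every level. A shopper of type $y$ reaches level $y$ with probability $(1-h/s)^{y-1}$ and then surely buys. Her expected revenue is at least
$$\Big(1-\frac hs\Big)^{k-1}\rho_1\sum_y\Big(1-\frac{\rho_y}{\rho_{y+1}}\Big)=\Big(1-\frac hs\Big)^{k-1}\rho_1\Lambda.$$
In (4) this is multiplied by $\frac12(1-h/N)$. The first term of (4) adds $\rho_1(N-(k-1)s)/(2N)$. ∎

**Theorem 2.** For every algorithm and every $T$, some instance (4) has $\sigma^*\ge\Gamma\rho_1/2$ and
$$E\sum_{t=1}^T\sigma(S_t)\le\bigg(\frac1\Gamma+T\binom N{h+1}\Big(\frac NF\Big)^{h+1}\bigg)T\sigma^*.$$
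This holds even if the algorithm controls all inventories and is told the exact values $q_f(S_t)$ after each user.

*Proof.* By symmetry, $\sigma^*$ does not depend on $O$. Any $u$ given items of one inventory all lie in $O$ with probability at most $(N/F)^u$, and the inventories are independent. Apply Lemma 4 with $v=\rho_1/2$, using Lemma 6. ∎

### B. The attainable fractions

Theorems 1 and 2 together give the main result.

**Theorem 3.** Under Assumption 1 the following hold.

1. If all revenues are equal and $h$ divides $N$, then
$$\theta^*(N,h)=\frac N{2N-h}.$$
For every $1\le h<N$, guaranteeing a fixed fraction above $N/(2N-h)$ requires $T=\Omega(K^{h+1})$.
2. For any revenue levels, if $h$ divides $N$ and $N>4k^2h$, then
$$\frac1{\Lambda+1-h/N}\le\theta^*(N,h)\le\frac1{(\Lambda+1)(1-2k\sqrt{h/N})}.$$
The upper bound does not need divisibility.
3. For any revenue levels, $\theta$ is polynomially attainable if and only if $\theta\le1/(1+\Lambda)$.

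*Proof.* Theorem 1 and Corollary 1 give all the attainability claims. For the converses, fix $N$ and let $F\to\infty$, with $K=kF$. If $T=O(K^h\log K)$, the error term $\delta$ in Theorem 2 tends to zero. For $\theta>1/\Gamma$ we then have
$$R_\theta(T)/T\ge(\theta-1/\Gamma-o(1))\,\Gamma\rho_1/2.$$
Hence $\theta^*(N,h)\le1/\Gamma$.

For part 1, take $k=1$ and $s=N$, so that $\Gamma=2-h/N$. A fraction $1/\Gamma+\epsilon$ requires $\delta\ge\epsilon$, that is, $T=\Omega(K^{h+1})$.

For part 2, take $s=\lceil\sqrt{hN}\rceil$, so that $h\le s\le2\sqrt{hN}\le N/k$. Then
$$\frac{(k-1)s}N\le2k\sqrt{\frac hN},\qquad\Big(1-\frac hN\Big)\Big(1-\frac hs\Big)^{k-1}\ge1-k\sqrt{\frac hN}.$$
Thus $\Gamma\ge(\Lambda+1)(1-2k\sqrt{h/N})$.

For part 3, a bound $C(NK)^aT^\phi$ makes $\theta$ attainable at any fixed degree $h\ge a/(1-\phi)$, for every $N$. Let $N\to\infty$ in the upper bound of part 2. ∎

### C. The role of the feedback and of the assumptions

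The guarantee uses both parts of Assumption 1, and it uses the attribution of sales to the items or sellers that made them. None of the three can be removed.

**Theorem 4.** Let all revenues equal $1$, and let $1\le h<N$. The best fraction attainable at degree $h$ is:

1. $h/N$, if Assumption 1 holds but only the total revenue from each user is observed;
2. $h/N$, if only Assumption 1(1) holds;
3. $0$, if only Assumption 1(2) holds.

*Proof.* By Assumption 1(1), the $h$ best-selling items of an optimal slate earn at least $(h/N)\sigma^*$ when shown alone. So EXP3 [14] on the at most $K^h$ bundles, whose regret is $O(N\sqrt{K^hT\log K^h})$, attains $h/N$ in parts 1 and 2.

For the converses, let $O$ be a uniform $N$-subset of a single inventory of $F$ items. Put $a=|S\cap O|$ and $b=|S\setminus O|$.

In part 1, the user buys every shown item of $O$ and a uniform subset of $\min\{b,(h-a)_+\}$ other shown items. Each $q_f$ is nonincreasing, and $Q(S)=\max\{a,\min\{|S|,h\}\}$ is nondecreasing. For $a\le h$ the observed revenue is $\min\{|S|,h\}$.

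In part 2, let $q_f(S)=\mathbf 1\{b+\min\{a,h\}\le h\}$, which is nonincreasing. For $a\le h$ it equals $\mathbf 1\{|S|\le h\}$.

In part 3, let $q_f(S)=\mathbf 1\{O\subseteq S\}$.

In each case $\sigma^*=N$. Apply Lemma 4 with $v=h$, $h$ and $0$, respectively. ∎

## VI. Performance in Relay Networks

Suppose now that agent $i$ reaches the other agents along a fixed tree of referral paths with at most $D$ hops. Under the commission scheme of [1], it earns $c_{i,j}$ on every item obtained through its neighbor $j$. Items whose price does not cover the commissions are excluded, as are branches that then have no items. Each agent knows how many agents lie behind each of its links.

In FSR-1, let the children of an agent's node be its items and its downstream neighbors. If the branch of $v$ contains $M_v$ agents, including $v$, put $w_v=2M_v(F_{\max}+1)-2$. Requests are forwarded along with the commission $c_{i,j}$.

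**Corollary 2.** In this network, Theorem 1 for $h=1$ and Corollary 1 hold with $H=\log(2kK^{D+1})$.

*Proof.* At the node of an agent, the right side of (1) is at most
$$2F_{\max}+2(M_v-1)(F_{\max}+1)=w_v.$$
At a floor node it is at most $2M(F_{\max}+1)-2\le4K-2$. A path contains at most $D+1$ internal nodes besides the root, each with at most $F_{\max}+M-1\le K$ children. Lemmas 1–3 use no other property of the tree. ∎

A relay computes its share scores from the draws and the sales that pass through each of its links. The guaranteed fraction is unchanged by relaying, and the regret bound grows by a factor $O(\sqrt D)$.

## VII. Numerical Examples

The values in this section are computed exactly, without simulation.

### A. Effect of the degree

Table II evaluates Theorems 3 and 4 for twelve slots and equal revenues. A learner of degree one that knows whose items were sold has a better guarantee than a learner of degree six that sees only its revenue.

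| Degree $h$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Attributed sales | 12/23 | 6/11 | 4/7 | 3/5 | 2/3 | 1 |
| Total revenue only | 1/12 | 1/6 | 1/4 | 1/3 | 1/2 | 1 |

*Table II. Best attainable fractions for $N=12$.*

### B. Effect of the commission

Take unit prices and a common commission $c<1$, as in the experiments of [1]. Then $\Lambda=2-c$, so the polynomial threshold is $1/(3-c)$. It exceeds $1/3$ however small the commission is.

CBMR-ind has no such guarantee. Let $N=2$. Agent $i$ owns an item $f$ and an item $f'$ that never sells, and agent $j$ owns two items. If any item of $j$ is shown, the user buys one of those shown, uniformly at random. Otherwise she buys $f$ if it is shown. This model satisfies Assumption 1 and is group-dependent in the sense of [1].

The slate $\{f,f'\}$ earns $1$, and every other action of CBMR-ind earns $c$. Let $\bar\nu_f$ be the estimated purchase rate of $f$. When exploiting, CBMR-ind values $\{f,f'\}$ at $\bar\nu_f$. It values $f$ together with one item of $j$ at $\bar\nu_f+c$. It therefore never exploits the optimal slate, and its fraction of the optimum tends to $c$. On the same instance FSR-1 guarantees $1/(5/2-c)>2/5$.

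## VIII. Conclusion

We determined how much revenue can be learned in a recommender network whose items are known only to be substitutes. With equal revenues, degree $h$ yields exactly $N/(2N-h)$ for every divisor $h$ of $N$. With prices and commissions, the polynomial threshold is exactly $1/(1+\Lambda)$. Sellers reach that threshold while keeping control of their inventories and learning only from their own sales.

The exact value of $\theta^*(N,h)$ remains open when $h$ does not divide $N$, and for unequal revenues at finite $N$. We do not claim that the additive term in Theorem 1 is optimal. The limits concern the whole class of Assumption 1, and subclasses such as random utility models can admit larger fractions.
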